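# Spillover Effects in Twin Studies with Shared Confounding: an Exact Threshold in the Liability Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one twin's exposure can affect the other's outcome, the co-twin control method recovers only the difference between a main effect and a spillover effect. We ask whether the two can be separated without restricting the shared confounder. We assume exchangeable twins and bounded outcomes, and that a co-twin's covariates are linked to a twin only through shared factors and the co-twin's exposure. Suppose that the covariates and exposures follow a nondegenerate Gaussian liability-threshold model. We prove that the spillover effect among unexposed twins, or among exposed twins, is identified if and only if an explicit index exceeds one. For one standardized covariate with twin correlation $\rho$ and probit coefficient $\beta$, the condition is $\beta^2>\rho/(1-\rho^2)$. No valid instrument, completeness condition or outcome model is needed. If all confounding is shared, a second threshold determines when the co-twin control effect can be split into its two parts. Main and spillover effects averaged over the whole population are not identified in these models. We give confidence intervals that are valid at every sample size and shrink polynomially above the threshold, and we show that the root-$n$ rate cannot be attained.

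**Keywords:** Co-twin control method; Identification at infinity; Spillover effect; Unmeasured confounding

## 1 Introduction

The appeal of a twin design is that factors common to both twins need not be measured. Smith, Ogburn, McGue, Basu and Scharfstein [19] showed how much of this appeal is lost when there is interference between the twins. The co-twin control contrast then equals a spillover effect minus a main effect, so it can be zero when both are large. To estimate the two effects separately, they assume that there is no unmeasured confounding, shared or otherwise.

Their identification of the co-twin control contrast uses only pairs whose individual covariates agree. We ask what can be learned from the remaining pairs, in the same causal diagram. In that diagram a co-twin's covariates move the co-twin's exposure and have no other effect on the twin. They are not instruments, because they are associated with the shared confounder. Nor need they be adequate proxies, because the exposure may have familial causes that the covariates do not reflect.

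We show that these covariates can nevertheless identify spillover effects, and in the classical liability-threshold model we determine exactly when. The criterion compares how strongly the covariates predict exposure with how strongly they are correlated between twins. It involves only the observed distribution of covariates and exposures. Above the threshold, the spillover effects among unexposed and among exposed twins are identified, whatever the dimension of the confounder and however it modifies the effects. At or below the threshold, a nonzero spillover effect can be observationally equivalent to no effect of any kind.

Section 2 gives notation and reviews earlier work. Section 3 contains the identification results, and Section 4 treats estimation. Section 5 evaluates the thresholds in an example, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Background

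### 2.1 Notation and data structure

We observe $n$ independent and identically distributed pairs, and we work within a level of the measured shared covariates, such as sex and zygosity. Twin $j$ has individual covariates $X_j\in\mathbb R^d$, a binary exposure $A_j$ and an outcome $Y_j$. Write $W_j=(X_j,A_j)$ and $W=(W_1,W_2)$. When $W$ has a density, we denote it by $p(x_1,a,x_2,a')$. The *cell* $(a,a')$ is the event $\{A_1=a,A_2=a'\}$.

Let $Y_j^{a,b}$ be the potential outcome of Twin $j$ under own exposure $a$ and co-twin's exposure $b$, and let $\tilde Y_j$ collect all four. Outcomes are bounded, and we scale them to lie in $[-1,1]$. The unmeasured shared factors are denoted by $U$.

### 2.2 Causal effects and earlier approaches

Spillover effects are averages of $Y^{a,0}-Y^{a,1}$, and main effects are averages of $Y^{0,b}-Y^{1,b}$. Our principal targets are
$$\tau_a=E[Y_1^{a,0}-Y_1^{a,1}\mid A_1=a],\qquad \tau_{aa'}=E[Y_1^{a,0}-Y_1^{a,1}\mid A_1=a,A_2=a'].$$
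These describe an intervention on the co-twin that leaves the twin's own exposure as it was. We also consider the means in the co-twin control subgroup,
$$M^{a,b}(x)=E[Y_1^{a,b}\mid A_1\ne A_2,\ X_1=X_2=x].$$
Building on Sjölander et al. [18], Smith et al. [19] identify the single contrast $M^{1,0}-M^{0,1}$.

Several approaches address spillover under unmeasured confounding. Sjölander et al. [17] study the bias that carryover causes in sibling comparisons. Mallinson and Elwert [14] identify one-directional spillover in a linear model. With spillover in both directions they recover the difference of the two effects, which is zero for exchangeable twins. Luo et al. [13] treat dyads with valid instruments, under a restriction on effect modification. Without interference, Knaeble et al. [12] use twin concordance to bound an average treatment effect.

The closest work is that of Egami and Tchetgen Tchetgen [5], who identify peer effects from two negative controls, following Miao et al. [16]. The covariates $X_1$ and $X_2$ are natural candidates for such controls. That theory requires a bridge function and a completeness condition. Kallus et al. [10] replace completeness by a second bridge function, and Ghassami et al. [7] obtain bounds without completeness. Our results apply in models where completeness fails and no exposure bridge function exists.

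Our argument is also related to identification at infinity [3, 9, 11], in which extreme values of an exogenous variable make exposure nearly certain. The usual limiting argument is not available here, since co-twins with extreme covariates come from extreme families. Bodik and Thams [2] also use tails, under a condition linking extremes of the proxies to extremes of the confounder. Our tail condition concerns observed variables only.

### 2.3 The liability-threshold model

The standard model for a binary trait in twins treats it as a thresholded normal variable [6]. We use it as follows.

**L** *(liability model).* The distribution of $W$ is that generated by
$$(X_j,L_j)=S+E_j,\qquad A_j=\mathbf 1(L_j>t),$$
where $S\sim N(0,\Gamma)$ and $E_1,E_2\sim N(0,\Omega)$ are independent, and $\Gamma$ and $\Omega$ are positive definite.

Put $\Sigma=\Gamma+\Omega$, and let subscripts $X$ and $L$ denote blocks. Assumption **L** restricts only the distribution of $W$. It does not say that $U$ equals $S$, and it says nothing about outcomes.

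## 3 Identification when shared confounders are unmeasured

### 3.1 Two causal models

Model I makes three assumptions.

- **T1** *(symmetry).* The joint distribution of $U$, $(W_1,\tilde Y_1)$ and $(W_2,\tilde Y_2)$ is unchanged when the twins are swapped.
- **T2** *(exclusion).* $(W_j,\tilde Y_j)\perp\!\!\!\perp X_{3-j}\mid U$.
- **T3** *(consistency).* $Y_j=Y_j^{A_j,A_{3-j}}$.

Assumption **T2** can be read off Figure 1(b) of [19], although it is not used there. It permits unmeasured non-shared causes of a twin's own exposure and outcome, such as the differing genes of dizygotic twins. In general it fails if a co-twin's covariates directly affect the twin's exposure or outcome, or if one twin's exposure causes the other's.

Model II adds that all confounding is shared, and that $U$ contains the common causes of the two exposures.

- **T4.** $W_1\perp\!\!\!\perp W_2\mid U$, and $\tilde Y_j\perp\!\!\!\perp(A_j,W_{3-j})\mid(U,X_j)$.

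Fix a distribution for $W$. We call a parameter *identified* in a model if it has the same value under any two members of the model that have this distribution of $W$ and agree on the distribution of $(W,Y_1,Y_2)$. The two members may have entirely different confounders.

### 3.2 A tail condition

Our first result needs less than **L**. Suppose only that $(X_1,X_2)$ has density
$$p_X(x_1,x_2)=\int\phi_\Lambda(x_1-s)\,\phi_\Lambda(x_2-s)\,d\Pi(s),\tag{1}$$
where $\phi_\Lambda$ is the $N(0,\Lambda)$ density and $\Pi$ is any distribution. Then $\Lambda=\frac12\operatorname{Var}(X_1-X_2)$. Under **L**, $\Lambda=\Omega_X$.

**Theorem 1.** *Assume (1), and fix a cell $(a,a')$. Suppose that there are $v\ne0$ and $I>v^\top\Lambda^{-1}v$ such that, for every $x_0$ and $T$,*
$$\sup_{|x_1|\le T}p(x_1,a,x_0+zv,a')=O(e^{-Iz^2/2})\quad\text{as }z\to+\infty.\tag{2}$$
*Then, in Model I, the distribution of $(X_1,X_2,Y_1^{a,b})$ in this cell is identified for both values of $b$.*

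Condition (2) says that, in some direction, the cell has a lighter tail than the non-shared part of the covariates. The proof has two steps. First, symmetry forces the association of $X_2$ with any bounded function of $(W_1,\tilde Y_1)$ to be a convolution with $\phi_\Lambda$, whatever $U$ may be. Second, two explanations of the same data can differ only on the cell where the potential outcome is missing. Their difference is then a Gaussian convolution with a lighter tail than its own kernel, and such a function must vanish.

### 3.3 The exact threshold

Under **L**, the joint propensity score is a bivariate probit:
$$A_j=\mathbf 1(\alpha_0+\beta^\top X_j+\gamma^\top X_{3-j}+e_j>0),$$
where $(e_1,e_2)$ is bivariate normal with unit variances and independent of the covariates. Define the positive definite matrix
$$D=\tfrac12\{(\Sigma_X-\Gamma_X)^{-1}-(\Sigma_X+\Gamma_X)^{-1}\}$$
and the index
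$$\kappa=\beta^\top D^{-1}\beta=\beta^\top(\Sigma_X\Gamma_X^{-1}\Sigma_X-\Gamma_X)\beta .$$
Here $\Sigma_X=\operatorname{Var}(X_j)$ and $\Gamma_X=\operatorname{Cov}(X_1,X_2)$. For one standardized covariate with twin correlation $\rho$, this is $\kappa=\beta^2(1-\rho^2)/\rho$.

Each cell also has its own index. With $K_0=(-\infty,0]$ and $K_1=[0,\infty)$, let
$$\kappa_{aa'}=\max_{v^\top Dv=1}\operatorname{dist}^2\big((\gamma^\top v,\beta^\top v),\ K_a\times K_{a'}\big),$$
where the distance is the Mahalanobis distance for $(e_1,e_2)$. Replacing $v$ by $-v$ shows that $\kappa_{00}=\kappa_{11}$ and $\kappa_{01}=\kappa_{10}$. Replacing $K_a$ by $\mathbb R$ gives $\kappa$, so $\kappa_{aa'}\ge\kappa$.

**Theorem 2.** *Assume* **L**.

1. *In either model, and for each $a$, the spillover effect $\tau_a$ is identified if and only if $\kappa>1$.*
2. *In either model, $\tau_{aa'}$ is identified if and only if $\kappa_{aa'}>1$.*
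3. *In Model II, if $\kappa_{01}>1$, all four functions $M^{a,b}$ are identified up to null sets. If $\kappa_{01}\le1$, none of the functions $M^{a,0}-M^{a,1}$ and $M^{0,b}-M^{1,b}$ is identified.*
4. *In either model, and whatever the value of $\kappa$, none of the population parameters $E[Y^{a,b}]$, $E[Y^{a,0}-Y^{a,1}]$ and $E[Y^{0,b}-Y^{1,b}]$ is identified.*

Part 3 settles, under **L**, when the co-twin control effect can be separated into a main effect and a spillover effect. Part 4 shows that the restriction to subgroups cannot be dropped.

Each negative statement is proved by constructing two observationally equivalent members of Model II with $U=S$. In one, exposure affects no one. In the other, the parameter is nonzero. We may mix both with any other member having the same distribution of $W$, and add the mixing indicator to $U$. Hence the observed distributions at which identification fails are dense in total variation.

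The positive statements do not follow from the negative control results cited above. When $U=S$, Appendix C.4 gives a nonzero bounded function $r$ with $E[r(S)\mid X_2,A_2]=0$, so completeness fails. Also, no $h$ satisfies the bridge equation $E[h(X_2)\mathbf 1(A_2=b)\mid S]=1$. Indeed, with $S_X$ fixed, the left side tends to zero by dominated convergence as $S_L$ moves to infinity in the direction that makes $A_2=b$ unlikely.

## 4 Estimation when shared confounders are unmeasured

### 4.1 Weighted estimators

Let $\theta^{a,b}=E[\mathbf 1(A_1=a)Y_1^{a,b}]$, so that $\tau_a=(\theta^{a,0}-\theta^{a,1})/P(A_1=a)$. Fix $a$ and $b$. For a trimming function $0\le k\le1$ and a bounded, possibly negative, weight $h$, put
$$\theta(k,h)=E[k(X_1)h(X_2)\mathbf 1(A_1=a,A_2=b)Y_1].$$
Throughout Model I we have $|\theta^{a,b}-\theta(k,h)|\le B(k,h)$, where
$$\begin{aligned}B(k,h)={}&E[1-k(X_1)]+\big(E[\{h(X_1)-1\}\{h(X_2)-1\}]\big)^{1/2}\\&+E[k(X_1)|h(X_2)|\mathbf 1(A_1=a,A_2\ne b)].\end{aligned}\tag{3}$$

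To see this, let $Z=k(X_1)\mathbf 1(A_1=a)Y_1^{a,b}$. The first term bounds $|\theta^{a,b}-EZ|$, and the third bounds $|E[Zh(X_2)]-\theta(k,h)|$. By **T2** and the Cauchy–Schwarz inequality,
$$|E[Z\{h(X_2)-1\}]|\le\big\|E[h(X_2)-1\mid U]\big\|_2 .$$
The right side equals the second term, because $X_1$ and $X_2$ are independent and identically distributed given $U$.

Thus the imbalance that the weights create in the unmeasured confounder is itself observable. The device of reading a latent second moment from two conditionally independent copies is familiar; see [12] for twins and [1] for networks.

### 4.2 Confidence intervals

We choose the weights to minimize the estimated bias bound and then include that bound in the interval, in the spirit of Donoho [4].

Let $J=\lceil n^{1/(16d+16)}\rceil$ and $H=J^{d+1}$. Divide $[-J,J)^d$ into cubes of side $1/J$, and treat its complement as one further bin. This gives $N=(2J^2)^d+1$ bins. Let $\hat B(k,h)$ be the sample version of (3), with the positive part taken under the square root. Choose $(\hat k,\hat h)$ to minimize $\hat B$ over functions that are constant on bins and satisfy $0\le k\le1$ and $|h|\le H$. Let $\hat\theta$ be the sample version of $\theta(\hat k,\hat h)$, and set
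$$\zeta=\frac{\sqrt2N+\sqrt{2\log(2/\alpha)}}{\sqrt n},\qquad\epsilon_n=(H+1)(\zeta+\sqrt\zeta).$$

**Theorem 3.**

1. *For every $n$ and every member of Model I, the interval $\hat\theta\pm\{\hat B(\hat k,\hat h)+2\epsilon_n\}$ contains $\theta^{a,b}$ with probability at least $1-\alpha$.*
2. *Suppose in addition that* **L** *holds and $\kappa_{a,1-b}>1$, as is the case when $\kappa>1$. Then, with probability at least $1-\alpha$, the interval contains $\theta^{a,b}$ and has length at most $Cn^{-c}$. The constants $C,c>0$ depend only on $\alpha$ and the parameters in* **L**.
3. *For each distribution of $W$ satisfying* **L**, *there is $c_*<1/2$ with the following property. For all large $n$, every estimator of $\theta^{a,b}$ has error at least $n^{-c_*}$, with probability at least $1/3$, under some member of Model II with this distribution of $W$. The same holds for $\tau_a$.*

The procedure does not use the liability parameters. Its coverage depends neither on normality nor on the value of $\kappa$.

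## 5 Example: a common twin correlation

Suppose that $\Gamma=\rho\Sigma$, so that the covariates and the liability all have twin correlation $\rho$. Let $R^2$ be the fraction of the variance of $L_j$ explained by $X_j$. Then $\gamma=0$, $\operatorname{corr}(e_1,e_2)=\rho$ and $\beta^\top\Sigma_X\beta=R^2/(1-R^2)$.

For $m>0$, the squared distance from $(0,m)$ to $K_0\times K_0$ is $m^2$, and that to $K_1\times K_0$ is $m^2/(1-\rho^2)$. Hence
$$\kappa=\kappa_{00}=\frac{1-\rho^2}{\rho}\,\frac{R^2}{1-R^2},\qquad\kappa_{01}=\frac1\rho\,\frac{R^2}{1-R^2}.$$
Table 1 gives the resulting thresholds. In this family, $R^2\ge1/2$ is enough to split the co-twin control effect in Model II, however similar the twins are.

| Target | $R^2$ must exceed | $\rho=0.1$ | $0.3$ | $0.5$ | $0.7$ | $0.9$ |
|---|---|---|---|---|---|---|
| $\tau_0$, $\tau_1$ | $\rho/(1+\rho-\rho^2)$ | 0.092 | 0.248 | 0.400 | 0.579 | 0.826 |
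| All four $M^{a,b}$ | $\rho/(1+\rho)$ | 0.091 | 0.231 | 0.333 | 0.412 | 0.474 |

*Table 1. Identification thresholds when $\Gamma=\rho\Sigma$. The second row refers to Model II.*

Outside this family, a large $R^2$ is not enough. If $\Omega_{XL}=0$, the covariates predict exposure only through shared factors. The construction in Appendix C.3 then applies with $u=0$ and $\omega=0$, and none of the spillover effects is identified.

## 6 Discussion

Interference does not always force a twin study to assume away shared confounding. Under the exclusion assumption and the liability model, a probit regression and two covariance matrices determine whether the spillover effects $\tau_0$ and $\tau_1$ are identified. These effects also tolerate non-shared confounding of a twin's own exposure and outcome, which the co-twin control contrast does not. For study design, the useful covariates are those that predict exposure strongly and differ substantially within pairs.

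There are three main limitations. First, **T2** is a substantive assumption, and it is doubtful when twins draw each other into the exposure. Second, our proof of point identification relies on Gaussian tails. For bounded or discrete covariates, the bound (3) and the coverage of our interval remain valid, but the interval need not shrink to a point. Third, the constants in Section 4.2 are too conservative for a study of a few hundred pairs, and we have not reanalyzed the Minnesota data of [19]. We have also not determined the exact minimax exponent, or sharp bounds below the threshold.

## Appendix A. Identification under the tail condition

In the appendices, $c$ and $C$ denote positive constants whose values may change from line to line.

**Lemma A1.** *Assume Model I and (1). For each $r$ with $E[r(U)^2]\le1$, there is an integrable function $F_r$ such that $E[r(U)h(X_2)]=\int hF_r$ for all bounded $h$. It extends to an entire function on $\mathbb C^d$. For real $x$ and $y$,*
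$$|F_r(x+iy)|\le Ce^{y^\top\Lambda^{-1}y/2},\qquad|\nabla F_r(x)|\le C,\qquad|F_r(x)|\le p_X(x,x)^{1/2},$$
*where $C$ depends only on $\Lambda$.*

*Proof.* By **T1**, **T2** and (1),
$$\big\|E[h(X_2)\mid U]\big\|_2^2=E[h(X_1)h(X_2)]=\|h*\phi_\Lambda\|_{L^2(\Pi)}^2 .$$
So $h*\phi_\Lambda\mapsto E[r(U)h(X_2)]$ is a well-defined linear functional, of norm at most one, on a subspace of $L^2(\Pi)$. Let $\tilde r$ represent it, with $\|\tilde r\|_{L^2(\Pi)}\le1$. By Fubini's theorem we may take
$$F_r(x)=\int\tilde r(s)\phi_\Lambda(x-s)\,d\Pi(s).$$
Analyticity and the first bound follow from $|\phi_\Lambda(x+iy)|=\phi_\Lambda(x)e^{y^\top\Lambda^{-1}y/2}$. The second bound holds because $\nabla\phi_\Lambda$ is bounded. The third is the Cauchy–Schwarz inequality. ∎

The next lemma is a quantitative, one-sided form of the classical Phragmén–Lindelöf argument behind Hardy's uncertainty principle [8].

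**Lemma A2.** *Given $0<c_1<c_2$, there is $c>0$ with the following property. If $G$ is entire, $|G(z)|\le e^{c_1|z|^2}$ on $\mathbb C$, and $|G(z)|\le e^{-c_2z^2}$ for $z\in[0,R]$, then $|G(0)|\le e^{-cR^2}$.*

*Proof.* Let $m=(c_1+c_2)/2$ and $\epsilon=(c_2-c_1)/4$. The function
$$u(z)=R^{-2}\log|G(Rz)|+m\operatorname{Re}z^2$$
is subharmonic. It satisfies $u(z)\le-2\epsilon z^2$ on $[0,1]$, and $u(re^{i\varphi})\le(c_1+m\cos2\varphi)r^2$ everywhere. Since $c_1-m=-2\epsilon$, there is $\varphi_1\in(\pi/4,\pi/2)$ such that $u\le-\epsilon r^2$ for $\varphi_1\le|\varphi|\le\pi/2$.

Choose $\nu\in(2,\pi/\varphi_1)$. On the sector $0\le\varphi\le\varphi_1$, $r\le1$, consider the harmonic function
$$-\epsilon r^2\frac{\cos(2\varphi-\varphi_1)}{\cos\varphi_1}+Cr^\nu\cos\{\nu(\varphi-\varphi_1/2)\}.$$
The last cosine is bounded below by a positive constant. So this function dominates $u$ on the two sides and, for large $C$, on the arc. The maximum principle gives $u\le-\epsilon r^2+Cr^\nu$ on the sector. The same argument applies to its mirror image in the real axis.

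Hence $u\le-\epsilon r^2/2$ on the closed right half-disc of some radius $r_0$ that depends only on $c_1$ and $c_2$. On the boundary of this half-disc, $u\le-\frac12\epsilon r_0\operatorname{Re}z$, so the same is true inside. Averaging over a circle of radius $r\le r_0$ gives
$$u(0)\le-\frac{\epsilon r_0r}{2\pi}+\frac{(c_1+m)r^2}{2}.$$
For a sufficiently small fixed $r$, the right side is a negative constant. ∎

*Proof of Theorem 1.* For $b=a'$ the claim follows from **T3**. Let $b=1-a'$. For measurable $\psi$ with $|\psi|\le1$, put
$$Z=\mathbf 1(|X_1|\le T,A_1=a)\,\psi(X_1,Y_1^{a,b}).$$
By **T2**, $E[Zh(X_2)]=\int hF_r$ with $r=E[Z\mid U]$.

Take two members of Model I with the same observed distribution, and let $F$ be half the difference of their functions $F_r$. On $\{A_2=b\}$ the variable $Z$ is observed, so the contributions of this event cancel. Therefore, for almost every $x$,
$$|F(x)|\le\varrho_T(x):=\int_{|x_1|\le T}p(x_1,a,x,a')\,dx_1 .$$
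By Fubini's theorem, (2) and the continuity of $F$, we have $F(x_0+zv)=O(e^{-Iz^2/2})$ as $z\to+\infty$, for almost every $x_0$.

Put $w=v^\top\Lambda^{-1}v$ and
$$G(z)=F(x_0+zv)\,e^{wz^2/4}.\tag{4}$$
Lemma A1 gives $|G(z)|\le Ce^{w|z|^2/4}$ on $\mathbb C$. For $z\ge0$ we have $|G(z)|\le Ce^{-(I/2-w/4)z^2}$, and $I/2-w/4>w/4$. Apply Lemma A2 to $G/C$ and let $R\to\infty$. This gives $F(x_0)=0$.

Thus $F\equiv0$, and $E[Zh(X_2)]$ is identified. Subtracting the observed part identifies $E[Zh(X_2)\mathbf 1(A_2=a')]$. Since $\psi$, $h$ and $T$ are arbitrary, the theorem follows. ∎

## Appendix B. Identification above the threshold

### B.1 Spillover effects

Let $Q$ be the quadratic form for which $(X_1,L_1,X_2,L_2)$ has density proportional to $e^{-Q/2}$. We also allow the index $a=*$, with $K_*=\mathbb R$, so that $\kappa_{*a'}=\kappa$. Define
$$I_{aa'}(v)=\min\{Q(0,l_1,v,l_2):l_1\in K_a,\ l_2\in K_{a'}\}.$$
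The precision matrix of $X_2$ given $X_1$ is $\Lambda^{-1}-D$. Factoring the density into covariates and liabilities given covariates, we obtain
$$I_{aa'}(v)=v^\top(\Lambda^{-1}-D)v+\operatorname{dist}^2\big((\gamma^\top v,\beta^\top v),K_a\times K_{a'}\big).$$
Consequently
$$\kappa_{aa'}>1\iff I_{aa'}(v)>v^\top\Lambda^{-1}v\ \text{ for some }v.\tag{5}$$

Suppose that $\kappa_{aa'}>1$. Take such a $v$, and take $I$ strictly between the two sides. Let $T\ge1$, $|x_0|\le T$, $|x_1|\le T$ and $z\ge0$. If $l_1-t\in K_a$ and $l_2-t\in K_{a'}$, the triangle inequality gives
$$Q(x_1,l_1,x_0+zv,l_2)^{1/2}\ge zI_{aa'}(v)^{1/2}-CT .$$
Write $e^{-Q/2}=e^{-(1-\epsilon)Q/2}e^{-\epsilon Q/2}$ with $\epsilon$ small. The integral of the last factor over $(l_1,l_2)$ is bounded uniformly in the covariates. Hence
$$p(x_1,a,x_0+zv,a')\le Ce^{CT^2}e^{-Iz^2/2}.\tag{6}$$
Theorem 1 now identifies $\tau_{aa'}$. If $\kappa>1$, it applies to every cell and so identifies $\tau_a$.

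### B.2 The co-twin control subgroup

Assume Model II. We first give a meaning to conditioning on $X_1=X_2=x$. For $w=(x,a)$, divide $P(|X_1-x|<\epsilon,A_1=a\mid U)$ by the volume of the ball. By **T1** and **T4**, inner products of these random variables are local averages of the continuous density $p$. As $\epsilon\to0$ they therefore converge in $L^2$ to limits $p(w\mid U)$ satisfying
$$E[p(w\mid U)\,p(w'\mid U)]=p(w,w').$$
In particular, $w\mapsto p(w\mid U)$ is continuous in $L^2$. Expanding the squared norm of the difference shows that $\int h(w)p(w\mid U)\,dw=E[h(W_1)\mid U]$ for bounded $h$ of compact support. So a jointly measurable version of $p(w\mid U)$ is a conditional density.

Let $m^{a,b}(u,x)=E[Y_1^{a,b}\mid U=u,X_1=x]$. By **T4**,
$$E[Y_1^{a,b}\mid W_1=w_1,W_2=w_2]=\frac{E[m^{a,b}(U,x_1)\,p(w_1\mid U)\,p(w_2\mid U)]}{p(w_1,w_2)}.\tag{7}$$
For almost every $x_1$, this version is continuous in $x_2$, and we use it to define $M^{a,b}$. At $x_1=x_2$ it takes the same value in the two discordant cells.

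We may therefore compute $M^{a,b}$ in the cell $(a,1-a)$. If $\kappa_{01}>1$, Theorem 1 identifies (7) in that cell for almost every $(x_1,x_2)$. By continuity, it is identified at $x_2=x_1$ for almost every $x_1$. This proves the positive statements of Theorem 2.

## Appendix C. Failure of identification

Let $f$ and $g$ be the densities of $S$ and $E_j$, and let $p(x,a\mid s)$ be the density of $W_j$ given $S=s$. Write $\partial_L$ for differentiation in $s_L$. Put
$$\sigma^2=\Omega_L,\qquad\xi=\Omega_{XL}/\sigma^2,\qquad\Psi=\Lambda-\sigma^2\xi\xi^\top.$$
Then
$$g(x,l)=\phi_{\sigma^2}(l)\,\phi_\Psi(x-l\xi),\qquad\partial_Lp(x,1\mid s)=-\partial_Lp(x,0\mid s)=g((x,t)-s).\tag{8}$$
With $\delta=\Lambda^{-1}\Omega_{XL}$ and $\sigma_0^2=\sigma^2(1-\delta^\top\xi)>0$, we also have
$$p(x,a\mid s)=\phi_\Lambda(x-s_X)\,\Phi\Big((2a-1)\,\frac{s_L+\delta^\top(x-s_X)-t}{\sigma_0}\Big).\tag{9}$$

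### C.1 A family of outcome distributions

Fix $(a,b)$ and a function $m(s,x)$ with $|m|\le1/2$. Let $U=S$. Take $\iota$ uniform on $\{1,2\}$ and $V_1,V_2$ uniform on $[-1,1]$, independent of each other and of $(S,W)$. Set
$$Y_j^{a,b}=\operatorname{sign}\{V_j+2\,\mathbf 1(\iota=j)\,m(S,X_j)\},$$
and set the other three potential outcomes equal to $\operatorname{sign}V_j$. The resulting distribution $P_m$ belongs to Model II. Under $P_0$, exposure affects no one.

Writing $m_j=m(S,X_j)\mathbf 1(A_j=a,A_{3-j}=b)$, we have
$$P_m(Y_1=y_1,Y_2=y_2\mid W)=\tfrac14\{1+y_1E[m_1\mid W]+y_2E[m_2\mid W]\}.\tag{10}$$
Suppose that an integrable function $\mu$ and a ball $\mathcal B\subset\mathbb R^d$ satisfy
$$\int\mu(s)p(x,b\mid s)\,ds=0\ \text{ for all }x,\qquad\sup_{x\in\mathcal B,\ s}\frac{|\mu(s)|}{f(s)p(x,a\mid s)}<\infty.\tag{11}$$
For small $\epsilon>0$, we may then take
$$m(s,x)=\epsilon\,\mathbf 1_{\mathcal B}(x)\,\frac{\mu(s)}{f(s)p(x,a\mid s)}.\tag{12}$$
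Bayes' rule and (11) give $E[m_j\mid W]=0$. By (10), $P_m$ and $P_0$ have the same observed distribution.

### C.2 A direction supplied by the threshold

Let $Q_\Omega(y)=y^\top\Omega^{-1}y$. For $a\in\{0,1,*\}$, define
$$\mathcal J_a(s)=s^\top\Gamma^{-1}s+\min_{l\in K_a}Q_\Omega((0,l)-s).$$
This function is convex and is positive for $s\ne0$. Also, $\mathcal J_*=\min(\mathcal J_0,\mathcal J_1)$.

**Claim.** *If $\kappa_{a0}\le1$, there is $u\in(-1,1)$ such that*
$$\mathcal J_a(\omega)\le q,\qquad\text{where }\ \omega=((1-u)\xi,-u)\ \text{ and }\ q=(1-u^2)/\sigma^2.\tag{13}$$

To prove this, define the finite convex function
$$\tilde I(y)=\min\{\mathcal J_a(s)+u^2/\sigma^2:\ s_X+u\xi=y,\ s_L+u\le0\}.$$
The form $Q$ satisfies $Q(y_1,y_2)=\min_s\{s^\top\Gamma^{-1}s+Q_\Omega(y_1-s)+Q_\Omega(y_2-s)\}$. Using (8), with $u=l_2-s_L$, we get
$$I_{a0}(x)=\min_y\{\tilde I(y)+(x-y)^\top\Psi^{-1}(x-y)\}.$$

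Let $2\eta$ be a subgradient of $\tilde I$ at $\xi$, and take $x=\xi+\Psi\eta$. Then $y=\xi$ satisfies the optimality condition for this minimum, so
$$I_{a0}(x)=\tilde I(\xi)+\eta^\top\Psi\eta.$$
On the other hand, (5) gives
$$I_{a0}(x)\le x^\top\Lambda^{-1}x=\min_lQ_\Omega(x,l)\le Q_\Omega(x,1)=\sigma^{-2}+\eta^\top\Psi\eta .$$
Thus $\tilde I(\xi)\le\sigma^{-2}$.

Now join a minimizer $(s,u)$ for $\tilde I(\xi)$ to the point $(s,u)=(0,1)$ by a segment. Along it, $s_X+u\xi=\xi$ and, by convexity, $\mathcal J_a(s)+u^2/\sigma^2\le\sigma^{-2}$. The sum $s_L+u$ runs from a nonpositive value to $1$, so it vanishes somewhere. At that point $s=\omega$ and $\mathcal J_a(\omega)\le q$. Finally, $|u|\ge1$ would give $\omega\ne0$ and $q\le0$, which is impossible. This proves the claim.

### C.3 The construction at or below the threshold

Suppose that (13) holds for some $a\in\{0,1\}$, and take $b=1$. For $l\ge0$, direct substitution in (8) gives
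$$g((x,t+l)-s)=w(s,l)\,g((x,t)-s-l\omega),\tag{14}$$
where
$$w(s,l)=\exp\{-ql^2/2-(1-u)\,l\,(t-s_L)/\sigma^2\}.$$
Let $\chi$ be a smooth probability density supported in the unit ball about $-\lambda\omega$, where $\lambda>0$ will be chosen below. Put
$$\nu(s)=\int_0^\infty\chi(s-l\omega)\,w(s-l\omega,l)\,dl,\qquad\mu=\chi+\partial_L\nu .$$
Since $q>0$, both $\nu$ and $\partial_L\nu$ are integrable, and so $\int\mu=1$. Integration by parts, (8) and (14) give
$$\int\partial_L\nu(s)\,p(x,1\mid s)\,ds=-\int\nu(s)\,g((x,t)-s)\,ds=-\int\chi(s)\,p(x,1\mid s)\,ds .$$
This is the first condition in (11).

For the second condition, let $\mathcal B$ be the unit ball about the origin. For $x\in\mathcal B$, $z\ge0$ and $|s-z\omega|\le1$, we have
$$f(s)p(x,a\mid s)\ge c\exp(-qz^2/2-Cz).\tag{15}$$
Indeed, let $l^*\in K_a$ attain the minimum in $\mathcal J_a(\omega)$. Integrate $f(s)g((x,l)-s)$ over a unit interval of values of $l$ that lies in $t+K_a$ and has endpoint $t+zl^*$. On this interval the quadratic form in the exponent is at most $z^2\mathcal J_a(\omega)+C(1+z)$, which proves (15).

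Now consider the integrand of $\partial_L\nu$ at a given $l$. It vanishes unless $|s-(l-\lambda)\omega|\le1$. In that case the last coordinate of $s-l\omega$ is within one of $\lambda u$. So the integrand is at most
$$C\exp\{-ql^2/2+u(1-u)\lambda l/\sigma^2+Cl\}$$
in absolute value. For $l\ge\lambda$, divide by (15) with $z=l-\lambda$. Since $q-u(1-u)/\sigma^2=(1-u)/\sigma^2$, the ratio is at most
$$C\exp\{q\lambda^2/2-l\,[\lambda(1-u)/\sigma^2-C]\},$$
where the constant in the exponent does not depend on $\lambda$. This is integrable in $l$ once $\lambda$ is large. For $l\le\lambda$, the point $s$ stays in a compact set and the ratio is bounded. The same is true for the term $\chi$. Thus (11) holds.

For the function $m$ in (12),
$$E[Y_1^{a,1}\mathbf 1(A_1=a,A_2=a')]=\epsilon\operatorname{vol}(\mathcal B)\int\mu(s)\,P(A_2=a'\mid S=s)\,ds .$$
The integral is $0$ for $a'=1$, by (11), and hence is $1$ for $a'=0$. The potential outcome $Y_1^{a,0}$ has mean zero in every cell. So $\tau_{a0}$ and $\tau_a$ are nonzero under $P_m$, while both are zero under $P_0$.

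We can now finish parts 1–3 of Theorem 2.

*Part 2.* We have just treated the cells $(a,0)$. The cells $(a,1)$ follow by reflection, that is, by replacing $(L,t,A)$ with $(-L,-t,1-A)$.

*Part 1.* If $\kappa\le1$, then (13) holds for $\mathcal J_*$, and hence for $\mathcal J_{a_0}$ with some $a_0\in\{0,1\}$. Thus $\tau_{a_00}$ is not identified. By Appendix B, $\kappa_{1-a_0,1}=\kappa_{a_00}\le1$. So for each $a$, some cell $(a,a')$ has index at most one. The construction for that cell changes $\tau_a$.

*Part 3.* If $\kappa_{10}\le1$, use the construction with $a=b=1$. For $x\in\mathcal B$, (7) shows that $M^{1,1}(x)$ is a positive multiple of
$$\int\mu(s)\,p(x,0\mid s)\,ds=\int\mu(s)\,\phi_\Lambda(x-s_X)\,ds .$$
This function is real analytic and has integral one, so it is nonzero almost everywhere. The other three functions $M^{a,b}$ vanish. Reflection gives the same conclusion for $M^{0,0}$. Each main or spillover contrast involves exactly one of $M^{0,0}$ and $M^{1,1}$, so none is identified.

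### C.4 Population effects

Fix any $(a,b)$ and let $\omega_0=(\xi,1)$. For a smooth function $\chi$ of compact support, put
$$\mu=\partial_L\Big\{\frac{\omega_0\cdot\nabla\chi(s)}{\phi_{\sigma^2}(t-s_L)}\Big\}.$$
By (8) and integration by parts,
$$\int\mu(s)\,p(x,b\mid s)\,ds=\pm\int(\omega_0\cdot\nabla\chi)(s)\,\phi_\Psi\big(x-s_X-(t-s_L)\xi\big)\,ds=0,$$
because the last factor is constant along $\omega_0$. Since $\mu$ has compact support, (11) holds for every ball.

Put $\psi_x(s)=1/P(A_1=a\mid X_1=x,S=s)$. Under (12),
$$E[Y^{a,b}]=\epsilon\int_{\mathcal B}\int\mu\,\psi_x\,ds\,dx,\qquad\int\mu\,\psi_x\,ds=\int\chi\ \omega_0\cdot\nabla\Big\{\frac{\partial_L\psi_x}{\phi_{\sigma^2}(t-s_L)}\Big\}\,ds .$$
Let $y$ denote the argument of $\Phi$ in (9). It changes at the nonzero rate $\pm\sigma_0/\sigma^2$ along $\omega_0$. Moreover, $|\partial_L\psi_x|=\Phi'(y)/\{\sigma_0\Phi(y)^2\}\to\infty$ as $y\to-\infty$, while $\phi_{\sigma^2}$ is bounded. So the function in braces is not constant along $\omega_0$.

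Choose $\chi$ so that $\int\mu\,\psi_0\,ds\ne0$, and let $\mathcal B$ be a small ball about the origin. By continuity in $x$, we have $E[Y^{a,b}]\ne0$, while the other three means are zero. This proves part 4. The bounded function $r=\mu/f$ also shows the failure of completeness noted in Section 3.3. ∎

## Appendix D. Confidence intervals and rates

### D.1 Coverage

Classify pairs by the bins of $X_1$ and $X_2$ and by whether $\{A_1=a,A_2\ne b\}$ occurs. Let $\Delta_1$ be the sum of the absolute errors of the resulting $2N^2$ sample frequencies. For each pair of bins, multiply its indicator by $\mathbf 1(A_1=a,A_2=b)Y_1$. Let $\Delta_2$ be the sum of the absolute errors of the sample means of these $N^2$ variables.

By the Cauchy–Schwarz inequality, $E\Delta_i\le\sqrt2N/\sqrt n$. Changing one pair changes $\Delta_i$ by at most $2/n$. The bounded differences inequality [15] therefore gives $P(\Delta_i>E\Delta_i+y)\le e^{-ny^2/2}$. So $\max(\Delta_1,\Delta_2)\le\zeta$ with probability at least $1-\alpha$.

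On this event, simultaneously for all admissible $(k,h)$,
$$|\hat B-B|\le\zeta+(H+1)\sqrt\zeta+H\zeta=\epsilon_n,$$
and the sample version of $\theta(k,h)$ has error at most $H\zeta\le\epsilon_n$. Together with (3), this proves part 1 of Theorem 3.

### D.2 Length

On the same event, the half-length is at most $\min B+3\epsilon_n$, and $\epsilon_n=O(J^{2d+1}n^{-1/4})=O(n^{-1/8})$. It remains to show that $\min B\le CJ^{-c}$ for large $J$.

Let $1\le T\le J/2$, and let $k$ be the indicator of the union of the cubes contained in $\{|x|\le T\}$. Then $E[1-k(X_1)]\le Ce^{-cT^2}$. Enumerate all the cubes as $\mathcal C_i$, and define $\varrho_T$ as in Appendix A with $a'=1-b$. Consider
$$B_0=\min_{(h_i)}\Big\{\Big\|1-\sum_ih_iP(X_2\in\mathcal C_i\mid U)\Big\|_2+\sum_i|h_i|\Big(\int_{\mathcal C_i}\varrho_T+\frac1H\Big)\Big\}.$$
Taking $h=0$ shows that $B_0\le1$, so a minimizer has $|h_i|\le H$. It thus defines an admissible weight, and $\min B\le Ce^{-cT^2}+B_0$.

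The optimality condition for this convex problem supplies a subgradient $r$ of the norm, with $\|r\|_2\le1$, such that
$$\Big|\int_{\mathcal C_i}F_r\Big|\le\int_{\mathcal C_i}\varrho_T+\frac1H,\qquad h_i\int_{\mathcal C_i}F_r=|h_i|\Big(\int_{\mathcal C_i}\varrho_T+\frac1H\Big).$$
The norm equals the inner product of its argument with $r$. Adding the two parts of the objective therefore gives $B_0=E[r(U)]=\int F_r$.

Both $F_r$ and $\varrho_T$ are Lipschitz, with constants that do not depend on $r$ or $T$. Since $J^d/H=1/J$, it follows that
$$|F_r|\le\varrho_T+C/J$$
on $[-J,J)^d$. The same inequality holds outside this set, because Lemma A1 gives $|F_r(x)|\le Ce^{-c|x|^2}$.

Take $v$ and $I$ as in (6), and define $R$ by $e^{-IR^2/2}=1/J$. For $|x_0|\le T$ and $0\le z\le R$, we obtain
$$|F_r(x_0+zv)|\le Ce^{CT^2}e^{-Iz^2/2}.$$
Form the function (4) from $F_r$, divide it by $Ce^{CT^2}$, and apply Lemma A2. This gives $|F_r(x_0)|\le Ce^{CT^2}J^{-c}$. Hence
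$$B_0\le CT^de^{CT^2}J^{-c}+Ce^{-cT^2}.$$
Taking $T^2$ to be a sufficiently small multiple of $\log J$ proves part 2.

### D.3 The lower bound

By reflection we may assume that $b=1$. For large $\lambda$, let $\mathcal S_\lambda$ be the unit ball about $(0,-\lambda)$. Use the distribution $P_m$ of Appendix C.1 with $m=\frac12\mathbf 1(|x|\le1,\ s\in\mathcal S_\lambda)$. Then $\theta^{a,0}=0$ and $\theta^{a,1}=\pi_\lambda/2$, where
$$\pi_\lambda=P(S\in\mathcal S_\lambda,\ |X_1|\le1,\ A_1=a)\ge e^{-C\lambda^2}.$$
By (10), the $\chi^2$ divergence of the observed distribution from that under $P_0$ is
$$\frac12\int\!\!\int_{|x_1|\le1}\frac{\big\{\int_{\mathcal S_\lambda}f(s)\,p(x_1,a\mid s)\,p(x,1\mid s)\,ds\big\}^2}{p(x_1,a,x,1)}\,dx_1\,dx .$$

For $s\in\mathcal S_\lambda$, (9) shows that $p(x_1,a\mid s)$ varies by a factor of at most $e^{C\lambda}$ over $|x_1|\le1$. So the expression in braces is at most
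$$C\pi_\lambda\,e^{C\lambda+C|x|}\phi_\Lambda(x)\,\Phi\{(\delta^\top x-\lambda+C)/\sigma_0\}.$$
Integrating only over $|s|\le1$ shows that the denominator is at least
$$c\,e^{-C|x|}\phi_\Lambda(x)\,\Phi\{(\delta^\top x-C)/\sigma_0\}.$$
For large $\lambda$, the divergence is therefore at most
$$C\pi_\lambda^2e^{C\lambda}\int e^{C|x|}\phi_\Lambda(x)\,\Phi\{(\delta^\top x-\lambda+C)/\sigma_0\}\,dx\le\pi_\lambda^2e^{-c\lambda^2}\le\pi_\lambda^{2+c'}$$
for some $c'>0$. The first inequality follows by splitting the integral at $\delta^\top x=\lambda/2$.

Since $\pi_\lambda$ is continuous and tends to zero, for large $n$ we can choose $\lambda$ with $n\pi_\lambda^{2+c'}=1/4$. The two distributions of the sample then have $\chi^2$ divergence at most $e^{1/4}-1$, and hence total variation distance less than $1/3$. Under at least one of them, any estimator of $\theta^{a,1}$ has error at least $\pi_\lambda/4$ with probability at least $1/3$. The two values of $\tau_a$ are at least as far apart as those of $\theta^{a,1}$, so the same holds for $\tau_a$. Part 3 follows for any $c_*$ strictly between $1/(2+c')$ and $1/2$. ∎
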